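# Negative Results for Equivalence Queries by Parity Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin [2] proved that deterministic finite state acceptors cannot be learned in polynomial time from equivalence queries alone, and did the same for nondeterministic acceptors, bottom-up tree automata, and context-free grammars. We give a short, self-contained proof of all four results. A single family of targets, defined by random parity checks, serves in every case. The limitation of small hypotheses follows from the pigeonhole principle, applied to one state of a computation or one node of a parse tree at a time.

## 1 The Problem

Let $\Sigma=\{0,1\}$. We abbreviate deterministic and nondeterministic finite state acceptors as dfas and nfas, and measure their *size* by counting states.

A learner tries to identify the language of a hidden dfa $M_*$, the *target*. In an *equivalence query* it writes down a dfa $M$. It is then either told that $L(M)=L(M_*)$ or handed a *counterexample*, which may be any string on which the two machines disagree. As usual, writing down a machine takes at least as many steps as the machine has states. We use the notion of efficiency from Definition 2 of [2].

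**Definition 1** *An algorithm $A$ learns dfas in polynomial time from equivalence queries if there is a polynomial $p$ with the following property. For every target $M_*$ and every legal choice of counterexamples, $A$ halts with a dfa for $L(M_*)$, and at each moment of the run it has taken at most $p(N,m)$ steps. Here $N$ is the size of $M_*$, and $m$ is the greatest length of a counterexample received so far, or $0$ if there has been none.*

The definitions for other representations are analogous. The main theorem of [2] is the following.

**Theorem 2 (Angluin)** *No algorithm learns dfas in polynomial time from equivalence queries.*

Such an algorithm does exist if membership queries are also available [1]. The journal version [3] of Angluin's report derives Theorem 2 from a property called approximate fingerprints. Later work characterizes learning from equivalence queries by consistency dimensions [4, 5]. These are general criteria, and to apply them to automata one still has to construct a hard family and analyze it. Angluin's construction is the simplest earlier one we know, and our comparisons refer to its presentation in [2].

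We keep her plan of concatenating $n$ blocks and showing that a small hypothesis cannot separate the strings with only good blocks from those with many bad blocks. We change the targets, so that a block counts as bad as soon as it is imperfect, and we handle the blocks by a backward induction. The next section contains the whole proof of Theorem 2.

## 2 Parity Checks and DFAs

We add strings of equal length coordinatewise modulo 2, and write $x\cdot y$ for the inner product modulo 2. Fix a positive integer $n$. A *block* is a string of length $3n$, and a *cube* is a block of the form $xxx$. Let

$$I_n=\{xxx : x\in\Sigma^n\},\qquad F_n=\Sigma^{3n}-I_n .$$

A string of length $3n^2$ is regarded as a sequence of $n$ blocks.

Our adversary will treat every string in $(I_n)^n$ as positive and every string in $(F_n)^n$ as negative. The first lemma says that any fewer than $2^n$ of these answers fit a small dfa. The second says that no small acceptor fits all of them.

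**Lemma 3** *If $S\subseteq (F_n)^n$ and $|S|<2^n$, then there is a dfa of size $6n^2+3$ whose language $L$ satisfies*

$$(I_n)^n\subseteq L\subseteq \Sigma^{3n^2}-S .$$

*Proof.* A *check* is a pair $r,s\in\Sigma^n$. A block $xyz$, with $x,y,z\in\Sigma^n$, *passes* this check if

$$r\cdot(x+y)+s\cdot(x+z)=0 .$$

A cube passes every check. Any other block passes exactly half of the checks, because the left side is then a nonzero linear function of $(r,s)$.

Choose $n$ checks independently and uniformly. Let $L$ consist of the strings of length $3n^2$ whose $j^{th}$ block passes the $j^{th}$ check for every $j$. Then $(I_n)^n\subseteq L$, while each member of $S$ lies in $L$ with probability $2^{-n}$. Since $|S|<2^n$, some choice of checks excludes all of $S$.

Each check asks that the symbols in a fixed set of positions sum to 0. So a dfa for $L$ need only remember the number of symbols read, from $0$ to $3n^2$, and one bit for the running sum. One further, dead, state is entered when a check fails or the input is too long. Q.E.D.

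**Lemma 4** *Let $M$ be a dfa or nfa of size less than $2^n$. If $M$ accepts no string in $(F_n)^n$, then it rejects some string in $(I_n)^n$.*

*Proof.* For $j=n,n-1,\ldots,0$ we find a string $u_j\in (I_n)^{n-j}$ such that

$$L(M)\cap (F_n)^j\,u_j=\emptyset . \tag{1}$$

Then $u_0$ is the required string. By hypothesis, the empty string serves as $u_n$.

Given $u_j$ with $j\ge1$, we claim that $u_{j-1}=xxx\,u_j$ works for some $x\in\Sigma^n$. If not, then for every $x\in\Sigma^n$ the language $L(M)$ contains a string

$$w_x=v_x\,xxx\,u_j,\qquad v_x\in (F_n)^{j-1}. \tag{2}$$

Fix an accepting computation on each $w_x$, and record its state after the prefix $v_x\,x$. There are fewer than $2^n$ states, so two strings $x\ne y$ record the same one. Joining their computations at this state shows that $M$ accepts $v_x\,xyy\,u_j$. Since $xyy$ is not a cube, this contradicts (1). Q.E.D.

**Proof of Theorem 2.**

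Suppose $A$ and $p$ satisfy Definition 1. By enlarging $p$ we may give it nonnegative integer coefficients. Choose $n$ so large that

$$t=p(6n^2+3,\,3n^2)+1<2^n .$$

Run $A$ for $t$ steps, or until it halts, and call each dfa that it queries or outputs a *hypothesis*. There are at most $t$ hypotheses, each of size at most $t$. By Lemma 4, each one accepts a string in $(F_n)^n$ or rejects a string in $(I_n)^n$. As each hypothesis appears, select the first such string, and if the hypothesis is a query, return that string as the counterexample.

Now apply Lemma 3 to the set $S$ of selected strings that lie in $(F_n)^n$. The resulting dfa $M_*$ disagrees with every hypothesis on the string selected for it. Hence all our replies were legal for the target $M_*$, which has size $6n^2+3$, and all had length $3n^2$. If $A$ has halted, it has failed to identify $L(M_*)$. If it has not, its $t$ steps exceed the time bound. Q.E.D.

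## 3 Parity Checks and NFAs

Nondeterminism requires no further work.

**Theorem 5 (Angluin)** *No algorithm learns nfas in polynomial time from equivalence queries.*

*Proof.* The targets of Lemma 3 are nfas, and Lemma 4 covers nfa hypotheses. So the proof of Theorem 2 applies unchanged. Q.E.D.

**Corollary 6 (Angluin)** *The same holds for bottom-up tree automata, whether deterministic or nondeterministic.*

*Proof.* Encode the string $c_1\cdots c_m$ as the tree $c_m(\cdots c_1(e)\cdots)$, where $0$ and $1$ are unary symbols and $e$ is a leaf. A target dfa becomes a deterministic bottom-up automaton with the same states. Conversely, on these trees any bottom-up automaton acts as an nfa with the same states, whose initial states are those it can assign to $e$. The proof of Lemma 4 allows any set of initial states. Thus the proof of Theorem 2 applies, with counterexamples of $3n^2+1$ nodes. Q.E.D.

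## 4 Parity Checks and CFGs

The same targets give the result for context-free grammars (cfgs).

**Theorem 7 (Angluin)** *No algorithm learns cfgs in polynomial time from equivalence queries.*

Following [2], we take grammars to be in Chomsky normal form, into which any cfg can be put in polynomial time, and we measure their *size* by counting nonterminals. We need only replace Lemma 4 by the following.

**Lemma 8** *Let $G$ be a cfg of size $g$, where $18n^4g<2^n$. If $G$ generates no string in $(F_n)^n$, then it fails to generate some string in $(I_n)^n$.*

*Proof.* We use the induction of Lemma 4, with $L(G)$ in place of $L(M)$. Thus we assume that $L(G)$ contains a string $w_x$ of the form (2) for every $x\in\Sigma^n$. To contradict (1), we must find a string of $L(G)$ in $(F_n)^j\,u_j$.

Fix a parse tree for each $w_x$. Every node spans an interval of positions, and we define its *weight* to be the number of these positions that lie in block $j$. Start at the root, which has weight $3n$, and keep moving to a child of greatest weight until the weight is at most $2n$. Each move retains at least half of the weight, so the node reached has weight greater than $n$. Record its nonterminal and its interval.

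There are at most $g(3n^2)^2<2^n/2$ possible records. Hence three distinct strings $x,y,z$ record the same nonterminal and the same interval $J$. For distinct $a,b\in\{x,y,z\}$, let $w_{ab}$ be the string that agrees with $w_b$ on $J$ and with $w_a$ elsewhere. Replacing one recorded subtree by the other shows that $w_{ab}\in L(G)$. We examine its blocks.

1. The blocks after block $j$ spell $u_j$, as they do in both $w_a$ and $w_b$.

2. Block $j$ is in $F_n$. To see this, let $a$ and $b$ differ in position $i$, and consider positions $i$, $n+i$ and $2n+i$ of the block. The part of $J$ in this block is an interval of length between $n$ and $2n$, so it contains at least one of these three positions but not all of them. Therefore the three symbols are not all equal.

3. An earlier block that lies wholly inside or wholly outside $J$ is a block of $v_b$ or $v_a$, and so is in $F_n$.

Since $J$ is an interval that meets block $j$, at most one earlier block lies partly inside and partly outside $J$. If there is no such block, then $w_{xy}\in (F_n)^j\,u_j$ and we are done.

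Otherwise we use the identity

$$w_{xy}+w_{zy}+w_{zx}=w_x ,$$

whose left side equals $w_y+w_y+w_x$ on $J$ and $w_x+w_z+w_z$ elsewhere. A sum of cubes is a cube, and the divided block is not a cube in $w_x$. So it is not a cube in at least one of $w_{xy}$, $w_{zy}$, $w_{zx}$, and that string belongs to $(F_n)^j\,u_j$. Q.E.D.

**Proof of Theorem 7.**

Each target of Lemma 3 has a cfg of size $6n^2+5$ with $O(n^2)$ productions. Its nonterminals are the states together with $X_0$ and $X_1$, and its start symbol is the initial state. It has the productions $X_0\to0$ and $X_1\to1$. For each transition from $q$ to $q'$ on $c$ it has $q\to X_c\,q'$, and also $q\to c$ if $q'$ is accepting.

Now repeat the proof of Theorem 2 with $t=p(6n^2+5,\,3n^2)+1$. Take $n$ so large that $18n^4t<2^n$, and use Lemma 8 in place of Lemma 4. Q.E.D.

## 5 Comments

Both strengthenings noted in [2] are retained. First, each target is a finite language whose strings all have the same length. Second, running time was used only to bound the number and size of the hypotheses, so the results hold for query strategies that are not computable. Explicitly, the adversary can refute $2^n-1$ successive hypotheses and remain consistent with a dfa of size $6n^2+3$. It suffices that each hypothesis be an nfa of size less than $2^n$ or a cfg of size less than $2^n/(18n^4)$.

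In particular, dfas cannot be learned in polynomial time even when the learner may query and output cfgs. The grammar argument in [2] does not give this, because its targets contain palindromic blocks and have no small dfas.

The proof is shorter than that of [2] for two reasons. The automaton targets there compare a single pair of positions in each block. A negative block must therefore be far from every positive one in Hamming distance, which calls for an estimate of the volume of a Hamming ball. A random parity check catches every imperfect block with probability $1/2$, so we need only $x\ne y$.

Also, the nfa and cfg arguments in [2] spoil many blocks at once. For grammars, this means cutting parse trees into pieces of two types, finding many trees with a common family of environments, and thinning that family until the substitutions are nontrivial and do not interfere. Induction (1) spoils one block at a time and allows a new computation or parse tree at every step. Each step makes a single substitution, and the three-term identity in Lemma 8 disposes of its only side effect.

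## 6 Acknowledgements

The theorems, the concatenation of $n$ blocks, the use of three-part blocks against grammars, and the passage to tree automata are due to Angluin [2]. Answering from a fixed partial labelling and choosing the target afterwards is the lower bound argument for the strong consistency dimension of Balcázar, Castro, Guijarro and Simon [4]; see also [5].

The random parity check is the standard randomized test for equality [8], and joining computations at a common state is the usual fooling set argument [7]. Exchanging subtrees that share a nonterminal and an interval is the idea of the interchange lemma [9]. Filmus [6], extending a method of Ellul, Krawetz, Shallit and Wang, used such exchanges to prove exponential lower bounds on grammars for the squares of a given length.

What is offered as new here is the use of parity targets for this problem, the backward induction, and the three-string step in Lemma 8.
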